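# WHAT IS THE SECOND USE OF A LABEL WORTH? SHARP LIMITS FOR CERTIFIED CORPUS DECISIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cheap proxy signals can reduce the number of reference labels needed to certify a conclusion about a corpus, provided one learns how to combine them. Sequential methods such as Foveal Search use every label twice, first as evidence and then for learning. The older alternative learns from a pilot sample, freezes the result, and tests on fresh labels. We determine the most that the second use can save. For any learner, a randomly placed split collects as much expected log evidence with $e/(e-1)$ times the labels, and this constant is sharp. Reuse therefore saves at most a fraction $1/e$ of the labels. If the combination may be refitted $K$ times, the sharp fraction is $1/\phi(K)$, where $\phi(K)$ is the expected number of uniform variables on $[0,1]$ needed for their sum to exceed $K$. For bounded bets, the same constants bound expected stopping cost as the error tolerance tends to zero, without knowledge of the margin or the learning curve. For $K\ge2$, this last result uses one additional refit.

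## 1 INTRODUCTION

Many evaluations ask whether the fraction of records with some property exceeds a threshold. Reference labels are expensive, while proxy scores are available for every record. Prediction-powered inference corrects the proxies with a sample of labels (Angelopoulos et al., 2023). Its sequential versions allow the predictor to improve during the test (Csillag et al., 2025).

Foveal Search (Anonymous, 2026) is built around this possibility. Each label enters a betting process and then helps fit the proxy weights, which are refitted whenever the sample doubles. Its analysis bounds the cost of learning relative to knowing the best weights. It does not compare reuse with the simpler design in which a label serves one purpose only. *How many labels can the second use save, and how much of that saving needs frequent refitting?*

One might expect the answer to depend on the proxies and the learner. A split procedure places no bets on its pilot, cannot profit from later learning, and must choose when to freeze without knowing how learning would have continued. We show that the worst case is nevertheless a universal constant, and we compute it for every number of refits (Table 1).

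**Table 1:** Unlimited refitting compared with $K$ optimally placed refits, at equal expected log evidence. The case $K=1$ is attained by a split procedure.

| Refits $K$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| Worst-case label ratio $\rho_K$ | 1.582 | 1.272 | 1.176 | 1.103 | 1.051 |
| Largest saving $1/\phi(K)$ | 36.8% | 21.4% | 15.0% | 9.4% | 4.8% |

Theorem 1 proves these ratios in finite samples, with no assumption on the learning curve. Theorem 2 treats the number of labels bought before a data-dependent stop. Theorem 3 constructs corpora on which no adaptive choice of refit times, predictors or stakes does better. It also shows that refitting only at powers of two can lose a factor of two, which is worse than the guarantee for a single random split.

## 2 PROBLEM FORMULATION

The corpus is $E=\{1,\dots,N\}$. Item $i$ has an unknown label $y_i\in\{0,1\}$ and a known proxy vector $z_i$ with entries in $[0,1]$. Given $\tau\in(0,1)$, we must decide whether the mean label $\mu$ exceeds $\tau$, with error probability at most $\delta$. Put $d=\mu-\tau$ and $L=\log(2/\delta)$.

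Items are read in a uniformly random order $I_1,I_2,\dots$. The history $\mathcal F_t$ contains the first $t$ item–label pairs and all private randomness. Before query $t$, the unread set is $U_t$, and

$$n_t=|U_t|,\qquad b_t=\frac{N\tau-\sum_{u<t}y_{I_u}}{n_t}.$$

Write $\langle\cdot\rangle_t$ for the average over $U_t$. Then $\langle y\rangle_t-b_t=Nd/n_t$.

A *bet* at query $t$ is a function

$$X_t(i,y)=1+\lambda_t\{y-f_t(i)+\langle f_t\rangle_t-b_t\}\tag{1}$$

that is positive on $U_t\times\{0,1\}$. Its *stake* $\lambda_t\ge0$ and *control* $f_t:E\to\mathbb R$ are $\mathcal F_{t-1}$-measurable. The evidence for $\mu>\tau$ is $W_t=\prod_{u\le t}X_u(I_u,y_{I_u})$. The evidence $W_t^-$ for the opposite verdict is defined in the same way from $1-y$ and $1-\tau$.

A *betting procedure* stops when either evidence reaches $e^L$, or when the labels read determine the verdict. We call the latter an *exact stop*. The cost $T$ is the number of labels read.

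Foveal Search takes $f_t(i)=\beta_t^\top z_i$ with $\|\beta_t\|_1\le R$. Its fixed-fraction bets lie in $(1/2,3/2)$. Bets form a convex set, so mixtures of evidence processes also have the form (1).

A *$K$-refit procedure* changes its controls at no more than $K$ times, which may depend on the data. Its stakes may change at every query. We compare such procedures with an arbitrary betting procedure, called the *benchmark*.

## 3 FROZEN BETS

### 3.1 Freezing a Bet

A *payoff* is a convex combination of bets that have already been computed. It has the form $X(i,y)=\alpha_i+\lambda y$, with $\alpha_i>0$ on the unread items. To *play* it at query $t$ means to use

$$X/m_t(X),\qquad m_t(X)=\langle\alpha\rangle_t+\lambda b_t.\tag{2}$$

Before an exact stop, $b_t\ge0$, so $m_t(X)>0$. The function (2) is a bet with stake $\lambda/m_t(X)$ and fixed control $-\alpha/\lambda$; if $\lambda=0$, it is the constant 1. Up to an additive constant, this control is a convex combination of the original controls. A constraint $\|\beta\|_1\le R$ is therefore preserved.

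A *split procedure* stakes nothing during a pilot and then plays one payoff until it stops. Pilot labels are never bet on, although they remain in the count $b_t$. Later labels are never used for fitting.

### 3.2 Scheduling the Refits

Let $\phi$ be the renewal function of the uniform distribution on $[0,1]$ (Feller, 1971):

$$\phi(t)=0\quad(t<0),\qquad \phi(t)=1+\int_{t-1}^t\phi(r)\,dr\quad(t\ge0).\tag{3}$$

It is strictly increasing on $[0,\infty)$, with $\phi(1)=e$, $\phi(2)=e^2-e$ and $\phi(K)=2K+2/3+o(1)$. Fix $K$ and set

$$c=\phi(K),\qquad a=c-1,\qquad \rho_K=c/a,\qquad \sigma(t)=c-\phi(K-t).$$

The function $\sigma$ maps $[0,K]$ onto $[0,a]$ and equals $c$ beyond $K$. Draw $V$ uniformly from $(0,1)$ and put

$$\sigma_k=\sigma(k-1+V),\qquad k=1,\dots,K+1.\tag{4}$$

**Budget rule.** To match a benchmark with budget $n$, set $x_k=n\sigma_k/a$ and draw an independent uniform $V'\in[0,1)$. For $k\le K$, play the benchmark's bet $X_{\lfloor x_k\rfloor+1}$ on the queries

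$$\lfloor x_k+V'\rfloor<t\le\lfloor x_{k+1}+V'\rfloor.$$

Stake nothing elsewhere. This evaluates the benchmark at only $K$ histories. For $K=1$, it reserves a fraction $e^{-V}$ of its labels for testing.

### 3.3 Stopping Without a Budget

When no budget is given, we measure progress by the evidence the benchmark would have collected. Fix an integer $J$, and put $h=L/J$ and $\eta=1/J$. Run the benchmark in the background, without using its evidence for the verdict. Define

$$s_0=0,\qquad s_j=\min\{t:\max(W_t,W_t^-)\ge e^{jh}\},\qquad \Delta_j=s_j-s_{j-1}.$$

*Window* $j$ consists of the queries $s_{j-1}<t\le s_j$. For the side that crosses at $s_j$, form the payoff

$$Y_j=\frac{\sum_t n_t^{-1}\widetilde X_t}{\sum_t n_t^{-1}},\qquad \widetilde X_t=\eta+(1-\eta)X_t,\tag{5}$$

with both sums over window $j$. While $Y_j$ is played, the other side stakes nothing.

**Split rule.** Draw $j\in\{1,\dots,J\}$ with probability proportional to $(1+1/(J+4))^j$. End the pilot at $s_j$ and play $Y_j$ thereafter.

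For several refits, define a curve $\gamma$ on $[0,c]$ by

$$\gamma(\sigma(t))=\phi(t)\quad(0\le t\le K),\qquad \gamma(x)=c\quad(a\le x\le c).\tag{6}$$

Put $\Gamma=\int_0^a\gamma$ and $u(x)=(J/\Gamma)\int_0^x\gamma$.

**Level rule.** Draw (4) and set $j_k=\lceil u(\sigma_k)\rceil$ for $k\le K$. Stake nothing at first, and switch to $Y_{j_k}$ at time $s_{j_k}$. At $s_J$, switch to the payoff of a shortest window. This rule makes at most $K+1$ refits.

## 4 THEORETICAL ANALYSIS

Primes denote the restricted procedure, and unprimed symbols denote the benchmark. Proofs of the theorems appear in Appendices A–C.

### 4.1 Decision Correctness

**Proposition 1 (Validity).** *Every betting procedure, including the three rules above, errs with probability at most $\delta$.*

This is the standard argument. The conditional mean of (1) is $1+\lambda_tNd/n_t$, so the evidence for the wrong verdict is a nonnegative supermartingale starting at 1. By Ville's inequality, such a process reaches $x$ with probability at most $1/x$.

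### 4.2 Evidence Within a Budget

Here we let the evidence processes run past their thresholds. We state the result for the positive side; the negative side is symmetric.

**Theorem 1 (Evidence with $K$ refits).** *Suppose $\mu>\tau$ and $n'=\lceil\rho_Kn\rceil\le N\tau$. For every benchmark, the budget rule satisfies*

$$\boxed{\ \mathbb E\log W'_{n'}\ \ge\ \mathbb E\log W_n.\ }$$

The condition $n'\le N\tau$ rules out an exact stop within the budget. The schedule depends on $n$ and $K$ alone, and the learner need not improve monotonically. The key property of (4) is that a bet's chance of being selected, multiplied by the time for which it is then used, is the same for every bet.

### 4.3 Expected Verification Cost

**Theorem 2 (Cost at a data-dependent stop).** *Suppose the benchmark's bets are at most $B$, where $B\ge2$. Let $J\ge13$ and $L\ge J^2\log B$, and put*

$$\nu=(J+2)\exp\!\Big(-\frac{L}{4J^3\log B}\Big).$$

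*On every corpus, each rule of Section 3.3 has an exceptional event $F$ with $\mathbb P(F)\le\nu$ such that*

$$\boxed{\ \mathbb E[T'\mathbf 1_{F^c}]\le\Big(\frac e{e-1}+\frac5J\Big)\mathbb E[T]\ }\qquad\text{for the split rule,}$$

$$\boxed{\ \mathbb E[T'\mathbf 1_{F^c}]\le\Big(\rho_K+\frac{K+5}J\Big)\mathbb E[T]\ }\qquad\text{for the level rule.}$$

*The same bounds hold for $\mathbb E[T']$ after adding $N\nu$.*

Taking $J=\lfloor L^{1/4}\rfloor$ sends $1/J$ and $\nu$ to zero as $\delta\to0$, uniformly over corpora and benchmarks. If $\log N=o(L)$, then $N\nu\to0$ for every fixed $J$. This is a first-order result and gives no useful guarantee at $\delta=0.05$. Theorem 1 does not involve $\delta$.

### 4.4 Matching Lower Bounds

**Theorem 3 (Sharpness).** *Fix $K\ge1$ and $\epsilon\in(0,1)$. There is a threshold $\tau$ such that, for every large $n$, there exist:*

- *a corpus of size polynomial in $n$ and a proxy table of rank $O(n)$;*
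- *a family $\mathcal Y$ of label vectors with mean $1/2>\tau$, each equal to a proxy column;*
- *a tolerance with $L=\Theta(n)$, and a benchmark with linear controls, $R=1$ and $B=2$.*

*On every member of $\mathcal Y$, the benchmark has $\mathbb E\log W_n\ge L$ and $\mathbb E[T]\le n+o(1)$. For every $K$-refit procedure, some member of $\mathcal Y$ gives*

$$\boxed{\ \max_{t\le(\rho_K-\epsilon)n}\mathbb E\log W'_t<L,\qquad \mathbb P\{T'\le(\rho_K-\epsilon)n\}=o(1).\ }$$

*For procedures that refit only at powers of two, the corresponding statement holds with $2$ in place of $\rho_K$, for infinitely many $n$.*

The lower bound allows arbitrary nonlinear controls, continuously tuned stakes, and bets on the pilot. It shows that Theorem 1 is sharp for every $K$, and that $e/(e-1)$ is the sharp cost ratio for splitting. For $K\ge2$ refits, the first-order cost ratio lies between $\rho_K$ and $\rho_{K-1}$. It therefore equals $1+1/(2K)+O(K^{-2})$.

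## 5 RELATED WORK

**Data splitting.** Cox (1975) computed the efficiency of splitting in a Gaussian selection problem, and Vovk (2020) revisited that example with e-values. Zrnic and Candès (2024) reuse labels through cross-fitting. The closest work on proxies is by Ye, Zhao and Wang (2025), who optimize one split between fine-tuning and correction under a power-law learning curve. We assume no curve, compare with sequential reuse, and identify the worst case. Fong and Holmes (2020) relate prequential scores to averaged held-out scores for Bayesian models.

**Sequential inference.** The evidence (1) follows Waudby-Smith and Ramdas (2024), Csillag et al. (2025) and Anonymous (2026). The normalization (2) is Kaplan's without-replacement martingale, as used by Stark (2020). Zhou, Xie and Liu (2026) obtain first-order optimal labeling designs for prediction-powered betting. They permit refitting, but state their achievability theorem without it. Averaging bets in (5) is a form of online-to-batch conversion (Cesa-Bianchi et al., 2004).

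**Few updates and competitive analysis.** Batched bandits need few updates under specific estimation rates (Perchet et al., 2016). For $K=1$, the log-uniform schedule and hyperbolic worst case in Lemma 1 are familiar from robust pricing (Bergemann and Schlag, 2008). The split rule borrows the geometric weights of randomized ski rental (Karlin et al., 1994). To our knowledge, the solution for general $K$, the reduction for arbitrary betting procedures, and the matching corpora are new.

## 6 CONCLUSION

Within betting procedures, using each label twice saves at most a fraction $1/e$ of the labels, and this much can be saved. With $K$ well-placed refits, the remaining saving in labels at equal expected log evidence is at most $1/\phi(K)$, again sharply. We have not determined whether the extra refit in the level rule is necessary, nor the sharp cost ratio at fixed $\delta$.

## AI USE STATEMENT

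An AI system derived the results and wrote this manuscript. The proofs have not been independently or formally verified.

## A THE RENEWAL SCHEDULE

Differentiating (3) gives, almost everywhere on $(0,K)$,

$$\phi'(t)=\phi(t)-\phi(t-1),\qquad \sigma'(t)=\sigma(t+1)-\sigma(t).\tag{7}$$

**Lemma 1.**

*(a) For every integrable $q$ on $[0,a]$,*

$$\mathbb E\sum_{k=1}^K(\sigma_{k+1}-\sigma_k)\,q(\sigma_k)=\int_0^aq.$$

*(b) If $0\le x_1\le\dots\le x_K\le x_{K+1}=c$, then $\sum_{k=1}^K(x_{k+1}-x_k)\gamma(x_k)\le\Gamma$.*

*(c) Let $\Delta_1,\dots,\Delta_J>0$ be fixed numbers with sum $S$. Put $x_k=\int_0^{u(\sigma_k)}\Delta_{\lceil v\rceil}\,dv$ for $k\le K$, and $x_{K+1}=\rho_KS$. Then*

$$Q=\sum_{k=1}^K\frac{x_{k+1}-x_k}{\Delta_{j_k}}\qquad\text{satisfies}\qquad\mathbb EQ\ge J.$$

*Proof.* (a) By (4) and (7), the left side is $\int_0^K\sigma'(t)q(\sigma(t))\,dt$. Change variables.

(b) The sum is the area of the union of the rectangles $[x_k,c]\times[0,\gamma(x_k)]$. Moving an $x_k>a$ to $a$ enlarges its rectangle. We may therefore assume $x_k=\sigma(r_k)$ with $r_k\in[0,K]$.

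A point $(x,v)\in[0,c]^2$ lies in the rectangle with parameter $r$ exactly when $r_-\le r\le r_+$, where

$$r_-=\min\{r\ge0:\phi(r)\ge v\},\qquad r_+=\max\{r\le K:\sigma(r)\le x\}.$$

Call the point *long* if $r_+-r_-\ge1$, and *short* if $0\le r_+-r_-<1$. Let $A_-(r)$ be the area of the short points with $r_-\le r$, and $A_+(r)$ the area of those with $r_+<r$. Both functions are absolutely continuous on $[0,K]$, and almost everywhere

$$A_-'(r)=\phi'(r)\{\sigma(r+1)-\sigma(r)\},\qquad A_+'(r)=\sigma'(r)\{\phi(r)-\phi(r-1)\}.$$

These derivatives agree by (7). Hence every rectangle contains the same area $A=A_-(r)-A_+(r)$ of short points. The union of $K$ rectangles thus has area at most $KA$ plus the area of all long points.

Equality holds when $r_k=k-1+V$. These parameters meet every closed subinterval of $[0,K]$ of length at least one, and meet every shorter interval at most once. By (a), the common value is $\Gamma$.

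(c) Define $p(x)=\Delta_{\lceil u(x)\rceil}u'(x)$ on $(0,a]$ and $p(x)=S/a$ on $(a,c]$. Then $\int_0^ap=S$, and $x_k=\int_0^{\sigma_k}p$ for all $k\le K+1$. Since $w\ge1+\log w$ for $w>0$,

$$\frac\Gamma JQ=\sum_k\gamma(\sigma_k)\int_{\sigma_k}^{\sigma_{k+1}}\frac{p(x)}{p(\sigma_k)}\,dx\ \ge\ \sum_k\gamma(\sigma_k)\int_{\sigma_k}^{\sigma_{k+1}}\{1+\log p(x)-\log p(\sigma_k)\}\,dx.$$

Consider the staircase with height $\gamma(\sigma_k)$ on $[\sigma_k,\sigma_{k+1})$ and height zero before $\sigma_1$. Its expected height at $x=\sigma(t)<a$ is $\int_{t-1}^t\phi=\gamma(x)-1$. On $(a,c)$, its expected height is $\int_{K-1}^K\phi=a$. Applying (a) to the other two terms gives

$$\frac\Gamma J\,\mathbb EQ\ \ge\ \Gamma+\int_0^a(\gamma-1)\log p+a\log\frac Sa-\int_0^a\gamma\log p\ =\ \Gamma+a\log\frac Sa-\int_0^a\log p.$$

By Jensen's inequality, the right side is at least $\Gamma$. ∎

## B PROOFS OF THE UPPER BOUNDS

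By conditioning on its private randomness, we may take the benchmark to be deterministic. Payoffs inside averages and expectations are evaluated at the true labels.

### B.1 The Rate of a Frozen Bet

Let $\ell_\theta(x)=(x^\theta-1)/\theta$, with $\ell_0=\log$. Fix $\theta\ge0$. The function $\psi(x)=x-1-\ell_{-\theta}(x)$ is convex and nonnegative. For a payoff $X$ with slope $\lambda$, define

$$g_t(X)=\frac{\lambda Nd}{n_t}-\langle\psi(X)\rangle_t=\langle\ell_{-\theta}(X)\rangle_t-(m_t(X)-1).\tag{8}$$

The two expressions agree because $\langle X\rangle_t-m_t(X)=\lambda Nd/n_t$. If $X$ is itself a bet at query $t$, then $m_t(X)=1$.

**Lemma 2.** *On every query order, $n_tg_t(X)$ is concave in $X$ and nondecreasing in $t$. Before an exact stop, every $\mathcal F_{t-1}$-measurable payoff satisfies*

$$\mathbb E[\log(X/m_t)\mid\mathcal F_{t-1}]\ge g_t(X)\quad\text{if }\theta=0,$$

$$\mathbb E[(X/m_t)^{-\theta}\mid\mathcal F_{t-1}]\le e^{-\theta g_t(X)}\quad\text{if }\theta>0.$$

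*Proof.* We have $n_tg_t(X)=\lambda Nd-\sum_{i\in U_t}\psi(X(i,y_i))$. This is concave in $X$, and each query removes a nonnegative term from the sum. The first inequality follows from $\log m_t\le m_t-1$. In the second, the left side equals $m_t^\theta(1-\theta\langle\ell_{-\theta}(X)\rangle_t)$. Apply $1+x\le e^x$ to $m_t$ and to the bracket. ∎

### B.2 Proof of Theorem 1

Take $\theta=0$ and let $G_r=\mathbb E\log X_r(I_r,y_{I_r})=\mathbb Eg_r(X_r)$. For $t\ge r$, the set $U_t$ is a uniform subset of $U_r$ given $\mathcal F_{r-1}$. Since $d>0$ and $n_t\le n_r$, the first expression in (8) gives $\mathbb Eg_t(X_r)\ge G_r$.

By Lemma 2, every query on which $X_r$ is played contributes at least $G_r$ to the expected log evidence. The schedule is independent of the order. Given $V$, block $k$ has expected length $x_{k+1}-x_k$, and the last block ends by $\lceil\rho_Kn\rceil$. Lemma 1(a), rescaled to $[0,n]$, yields

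$$\mathbb E\log W'_{n'}\ \ge\ \mathbb E\sum_{k=1}^K(x_{k+1}-x_k)G_{\lfloor x_k\rfloor+1}=\sum_{r=1}^nG_r=\mathbb E\log W_n.\qquad∎$$

### B.3 Proof of Theorem 2

By symmetry, assume $\mu\ge\tau$. Take $\theta=\eta/(4\log B)$. The hypothesis on $L$ gives $\log B\le\eta h$, so every completed window is nonempty. Assign *credit* $1/\Delta_j$ to each query on which $Y_j$ is played.

**Lemma 3.** *Outside an event $F$ of probability at most $\nu$, either rule has stopped by the time its total credit reaches $J+4$.*

*Proof.* We first show that

$$(1-\eta)\ell_\theta(x)\le\ell_{-\theta}(\eta+(1-\eta)x),\qquad0<x\le B.\tag{9}$$

Both sides vanish at $x=1$. The derivative of the right side minus the left has the sign of

$$x^{(1-\theta)/(1+\theta)}-\eta-(1-\eta)x.$$

This function is concave and vanishes at 1. It is nonnegative at $B$, because its exponent is at least $1-2\theta$ and

$$B^{1-2\theta}=Be^{-\eta/2}\ge B(1-\eta/2)\ge\eta+(1-\eta)B.$$

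It is therefore nonpositive on $(0,1]$ and nonnegative on $[1,B]$. This proves (9).

By (9), $\mathbb E[X_t^\theta\mid\mathcal F_{t-1}]\le\exp\{\theta g_t(\widetilde X_t)/(1-\eta)\}$. Apply Ville's inequality to the resulting supermartingale, started at $s_{j-1}$. Except with probability $e^{-\theta\eta h}$, window $j$, if completed, satisfies

$$\sum_t g_t(\widetilde X_t)\ge(1-\eta)\Big(\sum_t\log X_t-\eta h\Big).\tag{10}$$

Except with probability $e^{-h}$, the process $W^-$ stays below $e^h$. In that case every crossing is on the positive side, and each completed window has $\sum_t\log X_t\ge h-\log B\ge(1-\eta)h$. The right side of (10) is then at least $(1-3\eta)h$.

For every query $v>s_j$, Lemma 2 and (5) now give

$$n_vg_v(Y_j)\ \ge\ \frac{\sum_tg_t(\widetilde X_t)}{\sum_tn_t^{-1}}\ \ge\ n_v\,\frac{(1-3\eta)h}{\Delta_j}.$$

Finally, apply Ville's inequality using the last bound of Lemma 2. Except with probability $e^{-\theta\eta h}$, the value $\log W'_t$ is at all times at least the sum of the rates $g_v$ of the payoffs played, minus $\eta h$.

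The exceptional events have total probability at most $(J+2)e^{-\theta\eta h}=\nu$. Outside them, credit $J+4$ implies

$$\log W'_t\ge h\{(1-3/J)(J+4)-1/J\}=h(J+1-13/J)\ge L.\qquad∎$$

Now fix the query order. If the benchmark makes an exact stop, then $T'\le T$. Otherwise $T=s_J$. In each case below, we bound $T'$ off $F$ by a nonnegative quantity, and then average over the rule's own randomness.

*Split rule.* Put $A=J+4$, and let $p_j$ be the probability of drawing $j$. Off $F$, Lemma 3 gives $T'\le s_j+A\Delta_j$. Since $(A+1)p_j=Ap_{j+1}$, the average telescopes:

$$\sum_jp_j\{(A+1)s_j-As_{j-1}\}=(A+1)p_Js_J=\frac{T}{1-(1+1/A)^{-J}}.$$

We have $(1+1/A)^{-J}\le e^{-J/(J+5)}$. The derivative of $1/(1-e^{-x})$ has magnitude at most $x^{-2}$. Integrating over $[J/(J+5),1]$ shows that the coefficient of $T$ is at most $e/(e-1)+5/J$.

*Level rule.* Let $\Delta_*=\min_j\Delta_j$, so $1\le\Delta_*\le T/J$. Let $C(x)$ be the credit scheduled by time $x$, ignoring stopping and interpolating linearly. Set $C(x)=0$ for $x\le0$. The slope of $C$ never exceeds $1/\Delta_*$, and it equals $1/\Delta_*$ after $T$.

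Use the notation of Lemma 1(c), with $S=T$. Since $x_k\le s_{j_k}\le x_k+\Delta_{j_k}$, waiting for the end of each selected window loses at most one unit of credit. The final switch cannot lower the slope. Thus $C(\rho_KT)\ge Q-K$. The two slope properties then give $C(x^*)\ge J+4$ at

$$x^*=\rho_KT+\Delta_*(J+4+K-Q),$$

whether $x^*$ lies before or after $\rho_KT$. In particular, $x^*>0$. Off $F$, we have $T'\le x^*+1$. By Lemma 1(c), the average of $x^*+1$ over $V$ is at most $\rho_KT+(K+5)T/J$.

Averaging over orders proves both bounds. Since $T'\le N$, the event $F$ contributes at most $N\nu$. ∎

## C PROOF OF THE LOWER BOUND

### C.1 Realizing a Learning Curve

For a betting procedure, let $r_t$ be the number of labels read when the control used at query $t$ was last changed. Set $r_t=0$ if it has never changed.

**Lemma 4.** *Let $q:[0,c]\to(0,\infty)$ be continuous and nondecreasing, where $c>0$ is arbitrary, and let $\zeta>0$. There are $\kappa>0$ and $\tau<1/2$ such that, for every large $M$, there are a table, a family $\mathcal Y$ and a benchmark as in Theorem 3, with $M$ in place of $n$, satisfying the following.*

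*(i) For each $y\in\mathcal Y$, the benchmark's bets lie in $[1/2,3/2]$. With probability $1-e^{-\Omega(M)}$,*

$$\log W_t\ge\kappa M\Big(\int_0^{t/M}q-\zeta\Big)\qquad\text{for all }t\le cM.$$

*(ii) For each betting procedure, there are $y\in\mathcal Y$ and a random $\mathcal E\ge0$ with $\mathbb E\mathcal E=O(\sqrt M)$ such that*

$$\log W'_t\le\kappa\sum_{v\le t}q(r_v/M)+\kappa\zeta M+\mathcal E\qquad\text{for all }t\le cM.$$

*The implied constants do not depend on the procedure.*

*Proof.* **The corpus.** Let $w(x)=q(0)/q(x)$ and $w_*=w(c)/2$. The function $w$ is nonincreasing and $w(0)=1$. Take a fine finite grid in $[0,c]$ that contains both endpoints. Choose positive numbers $\xi_1,\dots,\xi_H$ off the grid so that, at each grid point $x$, the fraction exceeding $x$ is close to $w(x)$. Let $D$ be a large integer.

Divide the corpus into $H$ equal parts, and divide part $l$ into $\lceil M\xi_l/(HD)\rceil$ equal groups. Divide each group into equal cells indexed by $(v,v_0)\in\mathbb F_2^D\times\mathbb F_2$. These divisions are possible with $N\ge M^2$ polynomial in $M$.

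Each group has a secret $\vartheta\in\mathbb F_2^D$. Its cell $(v,v_0)$ has label $\vartheta\cdot v+v_0$, computed modulo two. Let $\mathcal Y$ contain the label vectors for all choices of secrets, and use these vectors as the proxy columns. Each has mean $1/2$. There are exponentially many columns, but the rank is at most the number of cells, which is $O(M)$.

Call an item *open* after $t$ labels if its vector $v$ is outside the span of those seen in its group. Let $w_t$ be the open fraction of the corpus. When $y$ is uniform on $\mathcal Y$, the secrets remain independent given $\mathcal F_t$. The posterior mean $p_t(i)$ is $1/2$ on open items and $y_i$ on the others. Because of the coordinate $v_0$, exactly half of the open items have label one.

**The open fraction.** Fix a grid point $x$. After $\lfloor xM\rfloor$ queries, the number of labels read in a group of part $l$ has mean tending to $Dx/\xi_l$. Its variance is at most its mean.

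With at most $D-\sqrt D$ labels, a fraction at least $1-2^{-\sqrt D}$ of the group is open. The first $D+\lceil\sqrt D\rceil$ vectors drawn from a group span $\mathbb F_2^D$ with probability at least $1-2^{-\sqrt D}-o(1)$, by a union bound over hyperplanes. Chebyshev's inequality therefore makes $\mathbb Ew_{\lfloor xM\rfloor}$ as close to $w(x)$ as desired, for suitable $\xi_l$, large $D$ and large $M$.

Replacing one sampled item changes $w_t$ by $O(1/M)$. Azuma's inequality for the exposure martingale thus bounds any fixed deviation from the mean by $e^{-\Omega(M)}$. Since $w_t$ is monotone and $w$ is continuous, we can arrange that, with probability $1-e^{-\Omega(M)}$,

$$w_t\ge w_*\quad\text{and}\quad\Big|\frac{q(0)}{w_t}-q(t/M)\Big|\le\frac\zeta{4c}\qquad\text{for all }t\le cM.\tag{11}$$

Set $\tau=1/2-d$ and $\kappa=2d^2/q(0)$, where $0<d\le w_*/16$. The constants in the terms $O(d^3)$ below depend only on $w_*$. Fix $d$ so small that these terms are at most $\kappa\zeta/(4c)$. For $t\le cM$, averages of bounded functions over $U_t$ and over $E$ differ by $O(M/N)=o(1)$.

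**Part (i).** The benchmark uses the control $p_{t-1}$, which is an average of proxy columns. Its stake is $4d/\max(w_{t-1},w_*)$ for $t\le cM$. It stakes nothing later, and nothing on the negative side. Its bets lie in $[1/2,3/2]$.

The residual $y-p_{t-1}$ has corpus mean zero and variance $w_{t-1}/4$. When $w_{t-1}\ge w_*$, Taylor expansion gives the conditional expected log factor

$$\lambda_td-\frac{\lambda_t^2w_{t-1}}8+O(d^3)+o(1)=\frac{2d^2}{w_{t-1}}+O(d^3)+o(1).$$

Summing, and applying (11) and Azuma's inequality, proves (i).

**Part (ii).** Draw $y$ uniformly from $\mathcal Y$. For each $r\le cM$, the control $f_{r+1}$ is $\mathcal F_r$-measurable and has at most $N$ nonempty sublevel sets $S$. Given $\mathcal F_r$, the sum $N^{-1}\sum_{i\in S}(y_i-p_r(i))$ consists of $O(M)$ independent centered group contributions, each of size $O(1/M)$. Hoeffding's inequality and a union bound show that, with probability $1-e^{-\Omega(M)}$,

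$$\Big|\frac1N\sum_{i\in S}(y_i-p_r(i))\Big|\le d^2\qquad\text{for all such }r\text{ and }S.\tag{12}$$

Consider query $t$, put $r=r_t$, and write its bet as $X=\alpha_i+\lambda y$. Since $\langle\alpha\rangle_t+\lambda b_t=1$, we have $\lambda\le3$ and $\langle\alpha\rangle_t\le1$. Let $\alpha^\circ$ be $\alpha$ clipped to $[0,1]$, and put $X^\circ=\alpha^\circ+\lambda y$. Define

$$\Lambda_i=1-\frac{4d}{w_r}(y_i-p_r(i))$$

if $w_r\ge w_*$, and $\Lambda_i=1$ otherwise. Thus $\Lambda_i\in[7/8,9/8]$.

On unread items, either $X=X^\circ$ or $X>X^\circ\ge1$. Using $\log x\le x-1$ gives

$$\log X\ \le\ Z_t:=X^\circ\Lambda-1-\log\Lambda+\log(1+X-X^\circ)\ \le\ (X-1)+X^\circ(\Lambda-1)-\log\Lambda.$$

Assume (11) and (12), and average the three terms on the right over $U_t$.

1. The first has average $\lambda d+o(1)$.
2. The corpus mean of $y(y-p_r)$ is exactly $w_r/4$. Also, $\alpha^\circ=\int_0^1\mathbf 1\{\alpha>x\}\,dx$ is a mixture of indicators of sublevel sets of $f_{r+1}$. By (12), the second term has average $-\lambda d+O(d^3)+o(1)$.
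3. The third has average $-\frac{w_r}2\log(1-4d^2/w_r^2)+o(1)=2d^2/w_r+O(d^3)+o(1)$.

The stake cancels. Hence, for large $M$,

$$\mathbb E[Z_t\mid\mathcal F_{t-1},y]\le\kappa q(r_t/M)+\kappa\zeta/c.$$

On every history, $Z_t$ has bounded conditional second moment. Indeed, its first three terms are bounded, $\log^2(1+x)\le x$ for $x\ge0$, and $\langle X-X^\circ\rangle_t\le1$. By Doob's inequality, the martingale $\sum_t(Z_t-\mathbb E[Z_t\mid\mathcal F_{t-1},y])$ has expected maximum absolute value $O(\sqrt M)$ up to time $cM$.

Let $\mathcal E$ be this maximum, plus a sufficiently large constant times $M$ if (11) or (12) fails. Then the inequality in (ii) holds, and $\mathbb E\mathcal E=O(\sqrt M)$ on average over $y$. Some fixed $y$ has the same bound. ∎

### C.2 Proof of Theorem 3

Take $c=\phi(K)$, $M=n/a$ and $\zeta=\epsilon/\{2(c^2+c+3)\}$. Apply Lemma 4 to

$$q(x)=\min\{\gamma(x),\ \zeta+x/\zeta\}.$$

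Then $q(0)=\zeta$. Since $q=\gamma$ for $x\ge c\zeta$, we also have $\int_0^aq\ge\Gamma-c^2\zeta$. Set

$$L=\kappa M\{\Gamma-(c^2+2)\zeta\}.$$

By Lemma 4(i), $\log W_n\ge L+\kappa\zeta M$ with probability $1-e^{-\Omega(M)}$. On every order, $\log W_n\ge-n\log2$. Thus $\mathbb E\log W_n\ge L$ for large $n$, and $\mathbb E[T]\le n+Ne^{-\Omega(M)}=n+o(1)$.

Now consider a $K$-refit procedure and a time $t\le(\rho_K-\epsilon)n$. Then $c-t/M\ge a\epsilon\ge\epsilon$. Rescale its refit times before $t$ by $M$, and place any unused refits at $t/M$. These times define a staircase under $\gamma$, whose area up to $c$ is at most $\Gamma$ by Lemma 1(b). Because $\gamma\ge1$, at least $\epsilon$ of that area lies beyond $t/M$.

Queries before the first refit contribute $q(0)=\zeta$ each. Therefore, on every history,

$$\sum_{v\le t}q(r_v/M)\le M(\Gamma-\epsilon+c\zeta).$$

For the label vector supplied by Lemma 4(ii), it follows that

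$$\log W'_t\le L-\kappa M\epsilon/2+\mathcal E\qquad\text{for all }t\le(\rho_K-\epsilon)n.$$

Taking expectations proves the evidence bound. By Markov's inequality, a positive stop in this range has probability $O(M^{-1/2})$. A negative stop has probability at most $e^{-L}$. An exact stop is impossible for large $M$, since $t\le cM$ and $N\ge M^2$. This proves the cost bound.

For refits at powers of two, take $c=2$, let $M$ be a power of two, and fix a small $\omega>0$. Let $q$ equal $\omega^2$ on $[0,1]$, rise linearly to $1$ at $1+\omega$, and remain there. Apply Lemma 4 with $\zeta=\omega^2$, and set $n=\lceil(1+2\omega)M\rceil$ and $L=\kappa M\omega/2$.

The benchmark has $\log W_n\ge\kappa M(\omega-\omega^2)$ with probability $1-e^{-\Omega(M)}$. The restricted procedure has $r_t\le M$ for all $t\le2M$, so $\log W'_t\le3\kappa M\omega^2+\mathcal E$ throughout that range. Choose $\omega<1/6$ with $2/(1+2\omega)>2-\epsilon$. Both conclusions then follow as above. ∎
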